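# Fast DFT Computation for Supports with Small Doubling in Every Finite Abelian Group

Claude

*Autonomous unpublished manuscript*

**Abstract.** A signal on a finite abelian group has a known frequency support $J$ of size $k$. Does the additive structure of $J$ alone limit the cost of its DFT? We show that it does. In exact arithmetic, with free preprocessing of $J$, the DFT takes $O(|J+J-J|\log k)$ operations, with a constant independent of the group. Supports with bounded doubling therefore cost $O(k\log k)$ at every length, including prime lengths, and in every dimension.

When the group order is a power of two, $k$ samples and $2|J+J|\log_2|J+J|+k$ operations suffice. For cyclic groups of such order, an $O(|J+J|\log k)$ bound holds without preprocessing, given unit-cost index operations and roots of unity. This uses a bound on the number of pivots of $J$ that is sharp up to an additive constant.

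## I. Introduction

The Fast Fourier Transform (FFT) computes the Discrete Fourier Transform (DFT) of a length-$N$ signal in $O(N\log N)$ operations. If the DFT is known to vanish outside a set $J$ of $k$ frequencies, one would like to pay only $O(k\log k)$. Pochimireddy, Siripuram and Osgood [1] call a family of supports *Fourier computable* when this is possible.

Their algorithms are designed for $N=2^M$. They arrange $J$ in a *congruence tree* according to its residues modulo $2,4,8,\ldots$, and the cost depends on the number of levels at which this tree branches. These levels are the *pivots* of $J$. Using Freiman's theorem to bound their number, the authors obtain $O(k\log^2k)$ when $|J+J|\le Kk$ for a fixed *doubling constant* $K$.

In that argument, additive structure matters only through the tree. At a prime length, however, all supports of size $k$ have the same tree, and there is no proper downsampling to exploit. This suggests the following question.

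> Is small doubling by itself enough for an $O(k\log k)$ DFT, whatever the length or dimension of the signal?

We prove that it is, with polynomial dependence on $K$ and without Freiman's theorem. The idea is to choose sample positions that imitate the frequencies. At a prime length we sample on $J-J$ itself, and the relevant Fourier submatrix becomes a sparse convolution. In a general group we make such a choice at every level of a chain of subgroups. An entropy inequality then charges the cost of all levels together to a single sumset.

## II. Problem setup

Let $G$ be a finite abelian group of order $N$. Let $\Gamma$ be its character group, written additively, and let $\langle j,t\rangle$ be the value of $j\in\Gamma$ at $t\in G$. For $G=\mathbb Z_N$ we have $\Gamma=\mathbb Z_N$ and $\langle j,t\rangle=e^{2\pi ijt/N}$.

A signal has frequency support in $J\subseteq\Gamma$ if
$$f(t)=\sum_{j\in J}c_j\langle j,t\rangle .$$
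Its DFT coefficients are $\mathcal Ff(j)=Nc_j$. Throughout, $k=|J|\ge2$.

**Definition 1** (Algorithm for a support). An algorithm for $J$ reads $f$ on a fixed subset of $G$. It then performs a fixed sequence of complex additions, subtractions and multiplications by constants, and outputs $(\mathcal Ff(j))_{j\in J}$ exactly, for every such $f$. Its cost is the number of these operations. Copying is free.

The sample positions, the sequence and the constants may depend on $G$ and $J$. This is the setting of *singleton families*, in which [1] states its additive results. Only Corollary 1 uses a different model. As in [1], we do not consider finite precision.

### A. Key results

All implied constants are absolute, and logarithms are to base two.

1. In every finite abelian group, every $J$ has an algorithm with $|J-J|$ samples and cost $O(|J+J-J|\log k)$. If $|J+J|\le Kk$, the cost is $O(K^3k\log k)$ (Theorem 2).
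2. If $N$ is a power of two, $k$ samples and $2|J+J|\log|J+J|+k$ operations suffice (Theorem 3).
3. If $N$ is a power of two and $|J+J|\le Kk$, then $J$ has at most $\log k+2K-\log K+O(1)$ pivots. This is sharp up to the $O(1)$ term (Theorem 4).
4. On $\mathbb Z_{2^M}$, one algorithm that receives $J$ as input takes $O(|J+J|\log k)$ steps, with unit-cost index operations and roots of unity (Corollary 1). Accounting for this preprocessing was left open in [1].
5. Small doubling is not necessary. In particular, the support $\{1,2,4,\ldots,2^{M-1}\}\subset\mathbb Z_{2^M}$, left unresolved in [1], is Fourier computable (Section X).

### B. An example result

Let $J=\{a+n_1s_1+\cdots+n_ds_d:0\le n_\ell<N_\ell\}$ be a generalized arithmetic progression that is proper, meaning that these sums are distinct. Then $|J+J-J|\le3^dk$, and we obtain the following.

> In every finite abelian group, a proper $d$-dimensional progression of frequencies has an algorithm of cost $O(3^dk\log k)$.

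We know of no earlier $O(k\log k)$ bound even for $d=2$ and prime $N$.

## III. Related work

The closest work is [1], which extends an $O(k\log k)$ algorithm for spectral supports [2]. A sequel [3] treats numerical stability for random supports and names additive structure as a further target.

In a cyclic group, $k$ consecutive samples give a transposed Vandermonde system. It can be solved in $O(k\log^2k)$ operations for every support [4], [5], and precomputation saves a factor $\log\log k$ [6]. Ordinary arithmetic progressions cost $O(k\log k)$ [7]. To our knowledge, these are the best earlier exact bounds for the supports considered here. For bounded $K$, we lower the general bound to $O(k\log k)$.

Sparse FFTs based on window functions, such as [8], work to finite precision. In arbitrary dimension, with side lengths that are powers of two, the tree-based algorithms of [9], [10] have bounds at least quadratic in $k$. Our bounds are $k^{1+o(1)}$ in every group when $K=k^{o(1)}$. The group $\mathbb Z_2^M$ is special, since hashing is efficient there without any structure [11]. A recent preprint [12] gives an exact dense DFT slightly below $N\log N$, so we treat $k\log k$ as a benchmark and claim no optimality.

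Several ingredients are borrowed:

- The chirp identity is Bluestein's [13].
- Inverting a pruned FFT by running its butterflies in mixed directions is due to van der Hoeven [14].
- Our staircases are the combinatorial form of lexicographic standard monomials [15]. In the binary case they are the order-shattered sets of [16].
- Their behaviour under addition parallels the compression inequalities in [17], [18]. Theorem 4 transfers a theorem of Even-Zohar [18].
- Lemma 2 is a known-support version of fast sparse convolution [19], [20], [21]. Like [21], it combines a lift to constant dimension, random linear forms and peeling.

The new steps are the matched sampling patterns and the bound on their total cost by a sumset (Lemma 4 and Theorem 1).

## IV. Notation and review of useful results

For $I\subseteq G$ and $A\subseteq\Gamma$, write $E(I,A)=(\langle j,t\rangle)_{t\in I,\,j\in A}$. This matrix maps coefficients on $A$ to samples on $I$. We use the following facts.

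1. *(Chebotarëv; see [22].)* For prime $p$, every square submatrix of $(e^{2\pi iau/p})_{a,u\in\mathbb Z_p}$ is invertible.
2. *(Plünnecke–Ruzsa; see [23].)* In an abelian group, $|J+J|\le K|J|$ implies $|J-J|\le K^2|J|$ and $|J+J-J|\le K^3|J|$.
3. *(Vandermonde matrices [4], [5].)* For distinct $x_1,\ldots,x_n$, the matrix $(x_a^d)_{0\le d<n,\,1\le a\le n}$ and its inverse can be applied in $O(n\log^2n)$ operations.
4. *(Even-Zohar [18, Theorem 2].)* If $S\subseteq\mathbb Z_2^M$ and $|S+S|\le K|S|$, the affine span of $S$ has $O(4^K|S|/K)$ elements.

## V. Preliminary observations

### A. One filter for all frequencies

Oversampling lets us replace a matrix inverse by a transpose.

**Lemma 1.** Suppose $E(I,J-J)$ is square and invertible. Then there are weights $h:I\to\mathbb C$, independent of $f$, such that
$$c_j=\sum_{t\in I}h(t)f(t)\langle -j,t\rangle\qquad(j\in J).$$

*Proof.* Choose $h$ so that $\sum_th(t)\langle\delta,t\rangle$ is $1$ at $\delta=0$ and vanishes on the rest of $J-J$. The right side is then $\sum_{j'}c_{j'}\sum_th(t)\langle j'-j,t\rangle=c_j$. ∎

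We therefore need a set $I$ for which $E(I,J-J)$ is invertible and $E(I,-J)^{\mathsf T}$ is cheap to apply.

### B. Prime lengths

**Lemma 2.** Let $P,Q\subset\mathbb Z$ be finite, with $n=|P+Q|\ge2$. For $g:P+Q\to\mathbb C$ and $x:Q\to\mathbb C$, consider the sums
$$\sum_{b\in Q}g(a+b)x(b)\qquad(a\in P).$$
If either $g$ or $x$ is fixed, these sums can be computed from the other at cost $O(n\log n)$.

The proof is in Appendix A.

**Lemma 3.** Let $p$ be prime and let $C,U\subseteq\mathbb Z_p$ satisfy $m=|C+U|\ge2$. Then $(e^{2\pi iau/p})_{u\in U,\,a\in C}$ and its transpose can be applied at cost $O(m\log m)$.

*Proof.* Represent $C$ and $U$ by integers in $[0,p)$. Their integer sumset has between $m$ and $2m$ elements. With $\eta=e^{\pi i/p}$,
$$e^{2\pi iau/p}=\eta^{-u^2}\,\eta^{(a+u)^2}\,\eta^{-a^2}.$$
Apply Lemma 2 between two diagonal scalings. ∎

For prime $N$, this already answers our question. Take $I=J-J$. Chebotarëv's theorem gives the hypothesis of Lemma 1, and Lemma 3 gives cost $O(|J+J-J|\log k)$.

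The same choice fails at composite lengths. If $4\mid N$ and $J=\{0,N/2\}$, every entry of $E(J-J,J-J)$ equals $1$. The next two sections construct a replacement.

## VI. Congruence trees and staircases

Fix a chain $\Gamma=\Gamma_0>\Gamma_1>\cdots>\Gamma_M=\{0\}$ with prime indices $p_r=[\Gamma_r:\Gamma_{r+1}]$. Choose $\gamma_r\in\Gamma_r\setminus\Gamma_{r+1}$. Characters extend from subgroups, so there is $\tau_r\in G$ that pairs trivially with $\Gamma_{r+1}$ and satisfies
$$\langle\gamma_r,\tau_r\rangle=\omega_r:=e^{2\pi i/p_r}.$$
For $\mathbb Z_{2^M}$ we take $\gamma_r=2^r$ and $\tau_r=2^{M-1-r}$.

A *node* at level $r$ is a coset $v$ of $\Gamma_r$. For $r<M$, fix $j_v\in v$ and label the children of $v$ by
$$v[a]=j_v+a\gamma_r+\Gamma_{r+1}\qquad(a\in\mathbb Z_{p_r}).$$
Put $\zeta_v=\langle j_v,\tau_r\rangle$. For nodes $v,w$ at level $r$,
$$\langle j,\tau_r\rangle=\zeta_v\omega_r^a\quad(j\in v[a]),\qquad v[a]+w[b]=(v+w)[a+b+\kappa],\tag{1}$$
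where the carry $\kappa$ depends only on $v$ and $w$.

The *congruence tree* $\mathcal T(A)$ consists of the nodes that meet $A$. A level is a *pivot* of $A$ if some node at that level has more than one child in $\mathcal T(A)$. For $\mathbb Z_{2^M}$ these are the definitions of [1].

**Definition 2** (Staircases). For $A\subseteq\Gamma$ and a node $v$ at level $r$, we define a set $S_A(v)$ of words of $M-r$ nonnegative integers. At a leaf $v=\{j\}$, it consists of the empty word if $j\in A$, and is empty otherwise. At any other node, put
$$C_A(v,s)=\{a:s\in S_A(v[a])\},\qquad S_A(v)=\{(d,s):0\le d<|C_A(v,s)|\}.$$

Thus a word that occurs in $e$ children is extended by each of the digits $0,\ldots,e-1$. We compare words coordinatewise and write $s\vee s'$ for their coordinatewise maximum.

**Proposition 1.** Let $v,w$ be nodes at the same level.

1. $|S_A(v)|=|A\cap v|$.
2. $S_A(v)$ is closed downwards. In particular, it contains the zero word exactly when $v\in\mathcal T(A)$.
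3. If $s\in S_A(v)$ and $s'\in S_B(w)$, then $s\vee s'\in S_{A+B}(v+w)$.

The proof is in Appendix B. Applying part 3 to the children of $v$ and $w$, and using (1), gives
$$C_A(v,s)+C_B(w,s')+\kappa\subseteq C_{A+B}(v+w,s\vee s').\tag{2}$$

Now fix a nonempty set $B$, and let $S^r$ be the union of the sets $S_B(v)$ over level $r$. For each $s\in S^{r+1}$, choose a level-$r$ node $w_s$ that maximizes $|C_B(w_s,s)|$. Put
$$U_s=C_B(w_s,s),\qquad n_s=|U_s|\ge1.$$
Then
$$S^r=\{(d,s):s\in S^{r+1},\ 0\le d<n_s\},\qquad |S^0|=|B|.$$

**Definition 3** (Butterflies and widths). A *butterfly* of $(A,B)$ at level $r<M$ is a pair $(v,s)$, where $v\in\mathcal T(A)$ is at level $r$ and $s\in S^{r+1}$. Let $C_v=C_A(v,0)$ be the set of labels of the children of $v$ in $\mathcal T(A)$. The *width* of the butterfly is
$$m(v,s)=|C_v+U_s|,$$
with the sum taken in $\mathbb Z_{p_r}$.

A butterfly of width $m$ will cost $O(m\log m)$. The following lemma bounds the total, with no loss from the number of levels.

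**Lemma 4.** Let $A,B$ be nonempty and let $X=A+B$. The widths at any one level sum to at most $|X|$. Over all levels together,
$$\sum_{(v,s)}m(v,s)\log m(v,s)\le|X|\log|X|.$$

*Proof.* By (2) with the words $0$ and $s$,
$$m(v,s)\le|C_X(v+w_s,s)|.$$
At each level the map $(v,s)\mapsto(v+w_s,s)$ is injective. It is therefore enough to prove both bounds for the numbers $|C_X(w,s)|$, summed over all $w$ and $s$, with $0\log0=0$.

Write $x_w=|X\cap w|$. By Proposition 1, $\sum_s|C_X(w,s)|=x_w$. Summing over one level gives the first bound.

Next fix an internal node $w$ of $\mathcal T(X)$. Choose $(a,s)$ uniformly among the $x_w$ pairs with $s\in S_X(w[a])$. The marginal probabilities are $x_{w[a]}/x_w$ and $|C_X(w,s)|/x_w$. The entropy inequality $H(a,s)\le H(a)+H(s)$ rearranges to
$$\sum_s|C_X(w,s)|\log|C_X(w,s)|\le x_w\log x_w-\sum_ax_{w[a]}\log x_{w[a]}.$$
Summed over all internal nodes, the right side telescopes to $|X|\log|X|$. ∎

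## VII. Downsampling and staircases

**Definition 4** (Staircase sampling patterns). For each $r<M$ and $s\in S^{r+1}$, choose distinct integers $u_{s,0},\ldots,u_{s,n_s-1}$ in $[0,p_r)$, with $u_{s,0}=0$. Assign time $0$ to the empty word, and set
$$t(d,s)=t(s)+u_{s,d}\tau_r.$$
The set $I=\{t(s):s\in S^0\}$ is a *pattern for $B$*. We use two choices of offsets:

- The pattern is *consecutive* if $u_{s,d}=d$.
- It is *matched* if each set $\{u_{s,d}\}_d$ is a translate of $U_s$ modulo $p_r$.

For example, [1] treats $B=\{0,1,6,7,512\}\subset\mathbb Z_{1024}$ with eight samples. The words of $S^0$ have their ones in positions $\varnothing,\{0\},\{1\},\{0,1\},\{9\}$. The consecutive pattern is therefore $\{0,512,256,768,1\}$.

Let the coefficients $c$ be supported on $A$. For $v$ at level $r$ and $s\in S^r$, define the aliased value
$$y(v,s)=\sum_{j\in v}c_j\langle j,t(s)\rangle.$$
At the leaves these values are the coefficients, and at the root they are the samples. By (1), each butterfly $(v,s)$ satisfies
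$$y(v,(d,s))=\sum_{a\in C_v}(\zeta_v\omega_r^a)^{u_{s,d}}\,y(v[a],s)\qquad(0\le d<n_s).\tag{3}$$

Order each $S^r$ recursively: $(d,s)$ precedes $(d',s')$ if $s$ precedes $s'$, or if $s=s'$ and $d<d'$. An induction using this order, given in Appendix C, proves the following.

**Lemma 5.** For every pattern $I$ for $B$, the matrix $E(I,B)$ is square and invertible.

## VIII. Computing the sampled transform

**Theorem 1.** Let $G$ be a finite abelian group, let $B\subseteq\Gamma$ be nonempty, and let $I$ be a matched pattern for $B$. Then $E(I,B)$ is invertible. For every nonempty $A\subseteq\Gamma$, both $E(I,A)$ and its transpose can be applied at cost
$$O(|A+B|\log|A+B|).$$

*Proof.* Invertibility is Lemma 5. It also shows that $s\mapsto t(s)$ is a bijection from $S^0$ to $I$.

Equation (3) maps the values at level $r+1$ to those at level $r$. Each input and each output belongs to exactly one butterfly. Hence $E(I,A)$ is a product of $M$ matrices, each block diagonal up to reordering, with one block per butterfly. Its transpose is the reversed product with transposed blocks.

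If $m(v,s)=1$, then $|C_v|=n_s=1$. Since $u_{s,0}=0$, the block is $(1)$ and costs nothing. Otherwise, up to row scaling, it is the submatrix of the $p_r$-point Fourier matrix indexed by $C_v$ and a translate of $U_s$. By Lemma 3, this block and its transpose cost $O(m(v,s)\log m(v,s))$. Lemma 4 bounds the total. ∎

The pattern depends only on $B$. Taking $A=B=\Gamma$ recovers the usual $O(N\log N)$ bound.

## IX. From the sampled transform to the DFT

### A. Arbitrary groups

**Theorem 2.** In every finite abelian group, every support $J$ has an algorithm with $|J-J|$ samples and cost $O(|J+J-J|\log k)$. If $|J+J|\le Kk$, it uses at most $K^2k$ samples and costs $O(K^3k\log k)$.

*Proof.* Apply Theorem 1 with $B=J-J$ and $A=-J$. By Lemma 1, we obtain the DFT by multiplying each sample by $Nh(t)$ and then applying $E(I,-J)^{\mathsf T}$. The cost is as stated because
$$|I|=|J-J|\le|A+B|=|J+J-J|\le k^3.$$
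The last assertion follows from the Plünnecke–Ruzsa inequality. ∎

### B. Exactly $k$ samples

When $N$ has only small prime factors, it is cheaper to invert $E(I,J)$ directly. Take $A=B=J$ and the consecutive pattern.

Some butterflies have more children than equations, so we cannot simply work down from the root. Instead, each node $v$ at level $r$ is called once for each word of $S^r$, in increasing order. If the word belongs to $S_J(v)$, the caller supplies the corresponding value of $y$. Otherwise the node returns that value.

**Algorithm 1.** For each $s\in S^0$ in increasing order, call the root with word $s$ and supply $f(t(s))$. A leaf $\{j\}$ stores its supplied value as $c_j$. An internal node $v$, called with word $(d,s)$, sets $e=|C_J(v,s)|$ and does the following.

1. If $d=0$, call each child $v[a]$ with $a\in C_v\setminus C_J(v,s)$ on the word $s$. These calls return $y(v[a],s)$.
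2. If $d<e$, store the supplied value.
3. If $d=e-1$, solve the first $e$ equations of (3) for the unknowns $y(v[a],s)$ with $a\in C_J(v,s)$. Call those children on the word $s$, supplying these values.
4. If $d=e$, evaluate all remaining equations of (3).
5. If $d\ge e$, return $y(v,(d,s))$.

Finally, multiply each $c_j$ by $N$.

**Theorem 3.** Let $\sigma=\min(|J+J|,|J-J|)$, and let $p$ be the largest prime factor of $N$. Algorithm 1 computes the DFT from exactly $k$ samples at cost
$$O\big(\sigma\log k\cdot\log\min(k,p)\big).$$
If $N$ is a power of two, the cost is at most $2\sigma\log\sigma+k$.

The proof is in Appendix D. The group need not be cyclic.

### C. The number of pivots

The bookkeeping in Algorithm 1 depends on the number of pivots, which staircases also control.

**Theorem 4.** Let $N$ be a power of two and let $|J+J|\le Kk$. Then $J$ has at most
$$\log k+2K-\log K+O(1)$$
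pivots. For every $K\ge1$, arbitrarily large supports in the groups $\mathbb Z_{2^M}$ attain this bound up to the $O(1)$ term.

For the next statement, $J$ is part of the input and all work is counted. One step is a complex arithmetic operation, a memory or sample access, the retrieval of a root of unity of power-of-two order, or an operation on $O(M)$-bit indices. Index operations include finding the lowest nonzero bit.

**Corollary 1.** In this model, one deterministic algorithm computes the DFT for every $J\subseteq\mathbb Z_{2^M}$ in $O(|J+J|\log k)$ steps. For fixed $K$, the family of *all* such supports with $|J+J|\le Kk$ is therefore Fourier computable.

The proofs are in Appendices E and F.

## X. Converse results

Must a Fourier computable support have small doubling? A natural test is
$$J^\star=\{1,2,4,\ldots,2^{M-1}\}\subset\mathbb Z_{2^M}.$$
Here $k=M$ and $|J^\star+J^\star|\ge\binom k2$. This set is used in [1] to show the limits of the algorithms there. It nevertheless has a fast transform.

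**Proposition 2.** The support $J^\star$ has an algorithm with $k+1$ samples and cost $O(k\log k)$.

The reason is that $J^\star$ is a geometric progression. At prime lengths, any small product set can play this role.

**Proposition 3.** Let $N$ be prime, and let $J\subseteq\mathbb Z_N\setminus\{0\}$ satisfy $|J\cdot J|\le Kk$. Then $J$ has an algorithm of cost $O(K^3k\log k)$.

The proofs are in Appendices G and H.

## XI. Conclusion and future work

With preprocessing, bounded doubling gives an exact $O(k\log k)$ DFT in every finite abelian group. The cost is at most cubic in the doubling constant in general, and at most linear when the prime factors of the group order are bounded.

We do not know whether $O(|J+J|\log k)$ holds in every group. We have also not bounded the size of the weights in Lemma 1. Choosing matched patterns that are well conditioned is a natural next problem.

## Appendix

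### A. Proof of Lemma 2

We write $g(a+b)$ as a sum of $O(\log n)$ cyclic kernels whose lengths add up to $O(n)$.

Put $L=\lceil\log n\rceil+4$. Fix an absolute constant $\beta\ge36$ such that $\beta^3n>32L^7$ for all $n\ge2$. This implies $\beta n>L^2$. By Bertrand's postulate there are primes
$$\beta n/\ell^2\le q_\ell\le2\beta n/\ell^2\qquad(1\le\ell\le L).$$
Their sum is $O(n)$.

*Lifting.* Choose $\theta$ uniformly from the real cube $[0,\prod_\ell q_\ell)^3$. Put $\phi(z)=\lfloor z\theta\rfloor\in\mathbb Z^3$, with the floor taken coordinatewise. Then $\phi(a)+\phi(b)\in\phi(a+b)-\{0,1\}^3$. Consider the points
$$\phi(z)-\epsilon,\qquad z\in P+Q,\quad\epsilon\in\{0,1\}^3.$$

Two of them with the same $z$ and different $\epsilon$ are distinct modulo every $q_\ell$. If two with $z\ne z'$ are congruent modulo $q_\ell$, each coordinate of $(z-z')\theta$ lies within distance $2$ of $q_\ell\mathbb Z$. These coordinates are independent and uniform modulo $q_\ell$, so this event has probability at most $(4/q_\ell)^3$. The probability of any such congruence is at most
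$$\frac{n^2}{2}\,L\left(\frac{4L^2}{\beta n}\right)^3=\frac{32L^7}{\beta^3n}<1.$$

Fix $\theta$ for which none occurs. The points form a set $Y$ of size $8n$, and they remain distinct modulo each $q_\ell$. Define $\tilde g(\phi(z)-\epsilon)=g(z)$. Then $\tilde g(\phi(a)+\phi(b))=g(a+b)$.

*Peeling.* Start with $Y_1=Y$, and suppose $|Y_\ell|\le16n/2^\ell$. Choose a uniformly random homomorphism $\lambda_\ell:\mathbb Z^3\to\mathbb Z_{q_\ell}$. Two distinct points of $Y$ have the same image with probability $1/q_\ell$.

Let $Y_{\ell+1}$ consist of the points of $Y_\ell$ that share their image with another point of $Y_\ell$. Its expected size is at most
$$\frac{|Y_\ell|^2}{q_\ell}\le|Y_\ell|\,\frac{16\ell^2}{\beta2^\ell}\le\frac{|Y_\ell|}2.$$
Fix $\lambda_\ell$ with $|Y_{\ell+1}|\le|Y_\ell|/2$. After $L$ rounds, $Y_{L+1}$ is empty.

*Decomposition.* Define tables $g_\ell:\mathbb Z_{q_\ell}\to\mathbb C$ for $\ell=L,\ldots,1$ by
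$$g_\ell(\lambda_\ell(\xi))=\tilde g(\xi)-\sum_{\ell'>\ell}g_{\ell'}(\lambda_{\ell'}(\xi))\qquad(\xi\in Y_\ell\setminus Y_{\ell+1}),$$
and set all other entries to zero. Each point used here has an image shared by no other point of $Y_\ell$. Thus $g_\ell$ is well defined and vanishes on $\lambda_\ell(Y_{\ell+1})$.

Downward induction gives $\tilde g=\sum_{\ell'\ge\ell}g_{\ell'}\circ\lambda_{\ell'}$ on $Y_\ell$. Taking $\ell=1$,
$$g(a+b)=\sum_{\ell=1}^Lg_\ell\big(\lambda_\ell(\phi(a))+\lambda_\ell(\phi(b))\big).$$

*Cost.* The choices of $\theta$ and $\lambda_\ell$ depend only on $P$ and $Q$. The tables are obtained from $g$ with $O(nL)$ subtractions. For each $\ell$, add the entries $x(b)$ into the bins $\lambda_\ell(\phi(b))$, correlate cyclically with $g_\ell$, and read the result at the positions $\lambda_\ell(\phi(a))$.

One factor of each correlation is fixed, so a zero-padded FFT computes it at cost $O(q_\ell\log q_\ell)$. Since $|P|,|Q|\le n$, the total is $O(nL+\sum_\ell q_\ell\log q_\ell)=O(n\log n)$. ∎

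### B. Proof of Proposition 1

All three statements hold at the leaves. Assume that they hold one level below $v$ and $w$.

For part 1, count the pairs $(a,s)$ with $s\in S_A(v[a])$ in two ways:
$$|S_A(v)|=\sum_s|C_A(v,s)|=\sum_a|S_A(v[a])|=|A\cap v|.$$

For part 2, $s'\le s$ implies $C_A(v,s')\supseteq C_A(v,s)$. Hence $(d,s)\in S_A(v)$ and $(d',s')\le(d,s)$ imply $(d',s')\in S_A(v)$.

For part 3, let $(d,s)\in S_A(v)$ and $(d',s')\in S_B(w)$. The induction hypothesis and (1) give (2). The two sets on its left have more than $d$ and more than $d'$ elements, respectively. Their sumset therefore has more than $\max(d,d')$ elements, so $(\max(d,d'),s\vee s')\in S_{A+B}(v+w)$. ∎

### C. Proof of Lemma 5

Let $c$ be supported on $B$. We prove the following by induction from the leaves.

> If $c$ is not identically zero on a level-$r$ node $v$, then $y(v,s)\ne0$ for some $s\in S^r$, and the first such word belongs to $S_B(v)$.

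At a leaf this is immediate. At an internal node, let $s$ be the first word of $S^{r+1}$ for which
$$Z=\{a:y(v[a],s)\ne0\}$$
is nonempty. Such a word exists by induction. For each $a\in Z$, it is the first word at which $y(v[a],\cdot)$ is nonzero. Hence $Z\subseteq C_B(v,s)$, and in particular $|Z|\le n_s$.

By (3), $y(v,(d,s'))=0$ whenever $s'$ precedes $s$. The matrix
$$\big((\zeta_v\omega_r^a)^{u_{s,d}}\big)_{0\le d<|Z|,\ a\in Z}$$
is invertible by Chebotarëv's theorem. So $y(v,(d,s))\ne0$ for some $d<|Z|$. The least such $d$ satisfies $d<|C_B(v,s)|$, which means that $(d,s)\in S_B(v)$. This completes the induction.

At the root, the claim says that $E(I,B)$ is injective. Since $|I|\le|S^0|=|B|$, it is square and invertible. ∎

### D. Proof of Theorem 3

*Correctness.* Suppose a node is called on all words of its level in increasing order, with the true value supplied exactly on the words of its staircase. We claim that it returns only true values and that all leaves below it store the true coefficients. This is clear for a leaf.

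For an internal node, fix $s\in S^{r+1}$. Since $n_s\ge\max(e,1)$, steps 1 and 3 call each child exactly once on $s$. They supply a value exactly when $s\in S_J(v[a])$, and the words $s$ occur in increasing order.

We use induction on the height of the node and, within it, on $s$. The values returned in step 1 depend only on values supplied earlier, so they are correct. The system in step 3 is a square Vandermonde system with distinct nodes $\zeta_v\omega_r^a$. Its solution is therefore correct too. All child values are known by step 4, so the values returned in step 5 are correct.

At the root, $S^0=S_J(\Gamma)$. Every call supplies a sample, and there are $k$ samples.

*Cost.* Put $\mu(v,s)=\max(|C_v|,n_s)$. This is at most the width of $(v,s)$ for the pair $(J,J)$. The node $-v$ has $|C_v|$ children in $\mathcal T(-J)$, so $\mu(v,s)$ is also at most the width of $(-v,s)$ for the pair $(-J,J)$. Lemma 4 gives
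$$\sum_{(v,s)}\mu(v,s)\log\mu(v,s)\le\sigma\log\sigma.\tag{4}$$

A butterfly with $\mu=1$ only copies a value. Any other butterfly needs at most two Vandermonde products, one Vandermonde solve and $\mu$ subtractions, with all matrices of size at most $\mu$. It therefore costs $O(\mu\log^2\mu)$. Since $\mu\le\min(k,p)$ and $\sigma\le k^2$, the first bound follows from (4).

If $N$ is a power of two, (4) allows at most $\frac12\sigma\log\sigma$ butterflies with $\mu=2$. Their equations are
$$y_0=x_0+x_1,\qquad y_1=\zeta_v(x_0-x_1),$$
possibly with one child or the second equation absent. For $e\le1$, three operations suffice. For $e=2$, four suffice:
$$x_0=\tfrac12(y_0+\zeta_v^{-1}y_1),\qquad x_1=y_0-x_0.$$
The final scaling adds $k$ operations. ∎

### E. Proof of Theorem 4

All $p_r$ equal $2$, so we may regard $S=S_J(\Gamma)$ as a subset of $\mathbb Z_2^M$, with addition $\oplus$. We have $s\oplus s'\le s\vee s'$. Proposition 1 therefore gives
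$$|S|=k,\qquad S\oplus S\subseteq S_{J+J}(\Gamma),\qquad |S\oplus S|\le Kk.$$

If a level-$r$ node $v$ has two children in $\mathcal T(J)$, then $(1,0,\ldots,0)\in S_J(v)$. Prefixing a zero to a word in the staircase of a node gives a word in the staircase of its parent. Hence $S$ contains the $r$th unit vector for every pivot $r$, and it also contains $0$.

With $\rho$ pivots, the affine span of $S$ thus has at least $2^\rho$ elements. Even-Zohar's theorem gives $2^\rho=O(4^Kk/K)$, which is the upper bound.

For sharpness, let $m\ge1$ be the largest integer with $m/2+1/(m+1)\le K$. Then $2K-2<m\le2K$. For $M\ge m$, let $J\subseteq\mathbb Z_{2^M}$ be the preimage of
$$\{0\}\cup\{2^a:0\le a<m\}\subseteq\mathbb Z_{2^m}.$$
The sumset of this last set consists of the residues with at most two binary ones. Hence
$$k=(m+1)2^{M-m},\qquad \frac{|J+J|}{k}=\frac{1+m+\binom m2}{m+1}=\frac m2+\frac1{m+1}\le K.$$
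The set $J$ contains $0$ and every $2^r$ with $r<M$, so every level $r<M$ is a pivot. Thus
$$\rho=\log k+m-\log(m+1)\ge\log k+2K-\log K-4.\qquad∎$$

### F. Proof of Corollary 1

Sort $J$ by its binary digits, least significant first, in $O(k\log k)$ steps. Each node of $\mathcal T(J)$ is then a run in the sorted list. The pivots are the positions of the lowest differing bits of adjacent entries. With $\rho$ pivots, we find them and the nodes at those levels in $O(k\log k+k\rho)$ steps. We take $j_v$ to be the first entry of the run.

At a level that is not a pivot, $|C_v|=n_s=1$ for every butterfly. Such a level only copies values, and we skip it.

Process the pivot levels from the leaves upwards. For each, store the ordered list of times $t(s)$ for $s\in S^r$, and a table recording which words belong to which $S_J(v)$. Words are represented by their positions in the list.

By Lemma 4, a level has at most $|J+J|$ butterflies. Each $C_J(v,s)$ is read from at most two entries of the previous table. These sets determine the numbers $n_s$, the new list and the new table in $O(|J+J|)$ steps. Algorithm 1 then makes one call per table entry, with $O(1)$ work in each call apart from its recursive calls.

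Put $K=|J+J|/k$. By Theorem 4, the total is
$$O(k\log k+\rho|J+J|)=O\big(|J+J|(\log k+K)\big).$$
This is $O(|J+J|\log k)$ when $K\le\log k$. When $K>\log k$, the Vandermonde method on $k$ consecutive samples takes $O(k\log^2k)=O(|J+J|\log k)$ steps. Alternate steps of the two methods and stop when either finishes. ∎

### G. Proof of Proposition 2

Put $b_n=e^{\pi i/2^n}-1$. At time $\tau_r=2^{M-1-r}$, every frequency $2^a$ with $a>r$ has phase $1$. Therefore
$$f(\tau_r)-f(0)=\sum_{a=0}^rb_{r-a}\,c_{2^a}\qquad(0\le r<M).$$
These are the first $M$ coefficients of the product of $b(z)=\sum_nb_nz^n$ and $\sum_ac_{2^a}z^a$. Since $b_0=-2$, the series $b$ is invertible. One polynomial multiplication by the precomputed $N/b(z)\bmod z^M$ recovers the DFT at cost $O(M\log M)$. ∎

### H. Proof of Proposition 3

Let $D=J/J$. By Chebotarëv's theorem there is $h:D\to\mathbb C$ such that $\sum_{u\in D}h(u)e^{2\pi iu\delta/N}$ is $1$ at $\delta=1$ and vanishes on the rest of $D$. Expanding $f$ gives
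$$c_j=\sum_{u\in D}h(u)f(u/j)\qquad(j\in J).$$

Fix a primitive root $\alpha$ modulo $N$. Let $P,Q\subseteq[0,N-1)$ be the sets of discrete logarithms of $1/J$ and $D$. The sums above have the form in Lemma 2, with fixed $x(b)=h(\alpha^b)$ and input $g(z)=f(\alpha^z)$.

The Plünnecke–Ruzsa inequality in $\mathbb Z_N^\times$ gives $|P+Q|\le2|D/J|\le2K^3k$. Also $|P+Q|\le k^3$. Lemma 2 now gives the stated cost. ∎
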